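# Minimal Committees of Plane Systems That Bound a Convex Polygon up to $k$ Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of strict linear inequalities in two unknowns that have a committee and whose boundary lines, apart from $k$ exceptions, carry the sides of a convex polygon. The size of a minimal committee exceeds the value of its linear relaxation by at most $70(k+1)(k+2)$, whatever the number of sides, and the order $k^2$ is attained. A randomized algorithm finds a minimal committee in time $L^{O(k+1)}$, where $L$ is the input length. The problem is W[1]-hard with respect to $k$, and under the randomized Exponential Time Hypothesis the exponent cannot be lowered to $o(k)$.

## 1. INTRODUCTION

An inconsistent system of inequalities may still be solvable by a majority vote of several vectors. Consider a system
$$(c_j,h)>b_j,\qquad j=1,\dots,N,\qquad c_j,h\in\mathbb R^2,\quad c_j\ne0. \tag{1}$$

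**Definition 1.** A finite multiset of vectors is a *committee* [2] of (1) if every inequality holds for a strict majority of its members. The least size of a committee is denoted by $q$, and a committee of this size is *minimal*.

Throughout, (1) is assumed to have a committee. In particular, any two of its inequalities are consistent.

**Definition 2.** System (1) is *polygonal with $k$ exceptions* if $N=m+k$, $m\ge3$, and the boundary lines of its first $m$ inequalities carry the $m$ sides of a convex, possibly unbounded, polygon $M$. Each of these inequalities may point into $M$ or out of it. The remaining $k$ inequalities are arbitrary and are called *exceptional*.

Kobylkin [1, Theorem 5.1] gave a construction of a minimal committee and a formula for $q$ when $k=0$. We ask how much of this good behaviour survives when a few lines are out of place.

**Problem.** Determine $q$, exactly or up to an error depending only on $k$, for a polygonal system with $k$ exceptions.

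There is a standard lower bound. Choose a point in every open cell of the arrangement of boundary lines, and let $Z$ be the set of these $O(N^2)$ points. Put $\operatorname{sg}_j(z)=1$ if $z$ satisfies the $j$th inequality, and $-1$ otherwise. Then $q\ge q^*$, where
$$q^*=\min\Big\{\sum_{z\in Z}y_z:\ y\ge0,\ \ \sum_{z\in Z}\operatorname{sg}_j(z)\,y_z\ge1\ \text{ for all }j\Big\}. \tag{2}$$
The number $q^*$ is computable in polynomial time. Its reciprocal is the best margin of a weighted vote.

For arbitrary plane systems, the discrepancy bound for half-planes [4] gives $q=O((q^*)^{4/3})$; see [5] for the connection between margins and discrepancy. A general method for shrinking committee problems is given in [3]. Distance from convex position has been studied for other problems: the travelling salesman problem, for example, is fixed-parameter tractable in the number of inner points [6]. We know of no such results for committees.

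In this paper it is proved that $q-q^*\le70(k+1)(k+2)$ for polygonal systems with $k$ exceptions (Theorem 3.1), and that the quadratic order is sharp (Theorem 5.1). For each fixed $k$, a minimal committee is found in randomized polynomial time (Theorem 4.1). In contrast to [6], the problem is W[1]-hard in $k$ (Theorem 5.2).

Three ideas are borrowed. Circular intervals were treated by network methods in [7], alternating cycles were split to meet several budgets in [8], and rounding by repeated halving is used in [9]. The additional difficulty here is that an error of one vote on every side of $M$ may take about $m$ new members to correct. We avoid such errors by cutting cycles only at pairs of points that correspond to parallel directions.

## 2. REPRESENTATION OF COMMITTEE MEMBERS BY ARCS

### Margins

Members of a committee can be moved off the boundary lines without losing any satisfied inequality, so all points below are taken off these lines. The $j$th *margin* of a multiset $K$ is $\mu_j(K)=\sum_{x\in K}\operatorname{sg}_j(x)$. Let $Q(R)$ be the least size of a multiset whose margins are all at least $R$. Thus $q=Q(1)$.

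The following device is classical in committee theory; cf. [2].

**Proposition 2.1.** *For every $j$ there is a pair of points whose $j$th margin is $2$ and whose other margins are nonnegative. In particular, $Q(R)$ is finite and $q\le2N$.*

**Proof.** The half-planes of (1) whose borders are parallel to the $j$th line intersect pairwise. By Helly's theorem in dimension one, they contain a common line. Take two points far out on this line in opposite directions. Both lie in all these half-planes, and exactly one lies in each of the others. ∎

### Arcs of normals

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\theta_1,\dots,\theta_m\in\mathbb T$ be the directions of the outer normals of $M$, numbered cyclically. A point is *beyond* side $j$ if the line of this side separates it from the interior of $M$. An arc $A=[\alpha,\beta)$ *represents* a point if the point is beyond exactly those sides $j$ for which $\theta_j\in A$.

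**Proposition 2.2.** *Every point is represented by an arc of length in $(0,\pi)$ whose ends may be varied slightly. Every arc $[\alpha,\beta)$ of length in $(0,\pi]$ represents some point.*

**Proof.** Truncate $M$, if necessary, to a compact polygon $C$ that retains a segment of each side. Let $h_C$ be its support function and $e_\theta=(\cos\theta,\sin\theta)$. For any $x$, the set $\{e:(x,e)>h_C(e)\}$ is an open convex cone not containing $0$. Its directions form an open arc $V(x)$ of length at most $\pi$, possibly empty. Shrinking $V(x)$ slightly, or taking a short arc that contains no $\theta_j$, proves the first claim.

For the second claim, replace the arc by $(\alpha',\beta')=(\alpha-\eta,\beta-2\eta)$ with small $\eta>0$. It contains the same $\theta_j$. If it contains none, take an interior point of $C$.

Otherwise let $x$ be the intersection of the supporting lines with normals $\alpha'$ and $\beta'$. For $\theta\in(\alpha',\beta')$, the point $x$ is the unique maximizer of $(\cdot,e_\theta)$ on the wedge that these lines bound around $C$. One such $\theta$ is normal to a side, so $x\notin C$. Hence $V(x)=(\alpha',\beta')$. It remains to move $x$ slightly towards the interior of $C$ and off all the lines. ∎

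For an arc $A=[\alpha,\beta)$ of length at most $\pi$, put $g_A=2\cdot\mathbf 1_A-1$ and $J(A)=[\beta,\alpha+\pi)$. Then
$$g_A(\theta)+g_A(\theta+\pi)=\begin{cases}-2,&\theta\in J(A)\pmod\pi,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$
If arcs $A_x$ represent the members of $K$, then
$$\mu_j(K)=\epsilon_j\sum_{x\in K}g_{A_x}(\theta_j),\qquad j\le m.$$
Here $\epsilon_j=1$ if the $j$th inequality holds beyond side $j$, and $\epsilon_j=-1$ otherwise.

## 3. PROCEDURE FOR HALVING A COMMITTEE

### Splitting closed curves

**Lemma 3.1.** *Let $\Gamma$ be a finite disjoint union of oriented circles. Let $\varphi$ be a continuous piecewise linear map from $\Gamma$ to a circle, of even total degree. Let $w_1,\dots,w_\nu$ be integrable functions on $\Gamma$. Then there is a step function $\chi:\Gamma\to\{\pm1\}$ with at most $14(\nu+1)$ sign changes such that $\int\chi w_i=0$ for all $i$, and*
$$\Delta(\theta):=\sum_{\tau\in\varphi^{-1}(\theta)}\chi(\tau)\operatorname{sgn}\varphi'(\tau)=0 \tag{4}$$
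*for all but finitely many $\theta$.*

The proof is given in the Appendix.

### The procedure

Let $R$ be a positive integer, and let all margins of $K$ be at least $2R$. If $|K|$ is odd, then the margins are odd and one member can be deleted. So assume that $|K|$ is even.

Represent the members by arcs $A_x=[\alpha_x,\beta_x)$ of length less than $\pi$, with all ends distinct. Put $J_x=J(A_x)$ and $f=\sum_xg_{A_x}$. All step functions on $\mathbb T$ and on its arcs are taken right-continuous.

**Step 1. Forming closed curves.** The ends of the arcs $A_x$ divide $\mathbb T$ into intervals. The integer $f/2$ changes by $\pm1$ from each interval to the next. Call an interval a *link* if $f/2-R$ is odd on it. Every end is incident to exactly one link.

Take disjoint copies of the closures of the links and of the arcs $J_x$. Glue the end $\beta_x$ of $J_x$ to the link end at $\beta_x$, and the end $\alpha_x+\pi$ to the link end at $\alpha_x$. The result is a union $\Gamma$ of circles, which we orient arbitrarily, with a natural map $\varphi:\Gamma\to\mathbb R/\pi\mathbb Z$.

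Let $n(\theta)$ be the number of arcs $J_x$ containing $\theta$ modulo $\pi$. By (3),
$$f(\theta)/2+f(\theta+\pi)/2=-n(\theta). \tag{5}$$
Modulo $2$, a generic $\theta$ has $n(\theta)+(f(\theta)/2-R)+(f(\theta+\pi)/2-R)$ preimages. By (5) this number is even, so $\varphi$ has even total degree.

**Step 2. Choosing a half.** For each of the $k+1$ functions $w\in\{1,\operatorname{sg}_{m+1},\dots,\operatorname{sg}_{m+k}\}$, take the function on $\Gamma$ equal to $w(x)\operatorname{sgn}\varphi'/|J_x|$ on $J_x$ and to $0$ on the links. Lemma 3.1 gives $\chi$ with at most $c=14(k+2)$ sign changes. Put $s=\chi\operatorname{sgn}\varphi'$, and define on $\mathbb T$
$$\tilde f=f/2+s\ \text{ on the links},\qquad \tilde f=f/2\ \text{ elsewhere}.$$

For every maximal subarc $[a,b)\subseteq J_x$ on which $s=1$, *select* the arc $[b-\pi,a)$. If the subarc is all of $J_x$, the selected arc is $A_x$, and we *keep* $x$. Otherwise we add a new point represented by the selected arc.

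**Step 3. Correction.** Let $\rho=\tilde f-\sum g_A$, where the sum is over the selected arcs. For each upward jump of $\rho$, of size $2u$ at $\alpha$, add $u$ points represented by $[\alpha,\alpha+\pi)$. Finally, for each exceptional inequality add $\lceil5c/4\rceil$ copies of its pair from Proposition 2.1.

**Proposition 3.1.** *The procedure is well defined. Its output has all margins at least $R$ and at most $|K|/2+35(k+1)(k+2)$ members.*

**Proof.** For a generic $\theta$, let $S_J$ and $S_L$ be the sums of $s$ over the preimages of $\theta$ in the arcs $J_x$ and in the links, respectively. By (5),
$$\tilde f(\theta)+\tilde f(\theta+\pi)=-n(\theta)+S_L.$$
By (3), the corresponding sum for the selected arcs is $-n(\theta)-S_J$. Since $S_J+S_L=0$ by (4), we obtain
$$\rho(\theta+\pi)=-\rho(\theta). \tag{6}$$

Next we bound the jumps of $\rho$. Consider a gluing point at which $\chi$ does not change sign. Let $s_J$ and $s_L$ be the values of $s$ next to it on $J_x$ and on the link. If the two pieces extend to the same side of this point in $\mathbb R/\pi\mathbb Z$, then $\varphi$ turns back and $s_L=-s_J$. Otherwise $s_L=s_J$. In both cases the jump of $\tilde f$ is $1+s_J$ at an end $\alpha_x$, and $-(1+s_J)$ at an end $\beta_x$. This is exactly the jump supplied by that end of the selected arc, which is present if and only if $s_J=1$. So such a gluing point contributes nothing to the jumps of $\rho$.

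Each sign change of $\chi$ contributes one jump of size $2$, whether it lies at a gluing point, inside a link or inside some $J_x$. Therefore $\rho$ has even jumps and total variation at most $2c$, and Step 3 uses at most $c/2$ half-circles.

By (6), the sum of the functions $g_{[\alpha,\alpha+\pi)}$ of these half-circles has the same jumps as $\rho$. The difference is a constant that changes sign under a shift by $\pi$, so it is zero. Thus, before the pairs are added, the $j$th margin equals $\epsilon_j\tilde f(\theta_j)$ for $j\le m$. This is at least $R$, because $\epsilon_jf(\theta_j)/2\ge R$ and on a link this inequality is strict by parity.

Let $u_x\in[0,1]$ be the fraction of $J_x$ on which $s=1$. For each of the $k+1$ functions $w$,
$$\sum_xu_xw(x)=\tfrac12\sum_xw(x).$$
The kept members are those with $u_x=1$, so there are at most $|K|/2$ of them. At most $c$ of the numbers $u_x$ are fractional, and Step 2 adds at most $c$ new points. Before the pairs are added, each exceptional margin is therefore at least $R-c-3c/2$. The pairs raise it to at least $R$ and lower no margin.

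The total number of added points is at most
$$3c/2+k(5c/2+2)\le35(k+1)(k+2).\qquad∎$$

### Upper estimate for the size of a minimal committee

**Theorem 3.1.** *If a polygonal system with $k$ exceptions has a committee, then*
$$q^*\le q\le q^*+70(k+1)(k+2).$$

**Proof.** Proposition 3.1 gives $Q(R)\le Q(2R)/2+35(k+1)(k+2)$. Hence
$$q\le 2^{-i}Q(2^i)+70(k+1)(k+2)$$
for every $i$. If $D$ is a common denominator of a rational optimal solution of (2), then $Q(R)\le\lceil R/D\rceil Dq^*$. Let $i\to\infty$. ∎

## 4. ALGORITHM FOR FINDING A MINIMAL COMMITTEE

Let the coefficients of (1) be rational, and let $L$ be the input length. If the exceptions are not specified, they can be found by trying all $k$-subsets.

We use the *exact matching* algorithm of [11]. Its input is an integer and a graph in which some edges are red. If some perfect matching has exactly the given number of red edges, the algorithm finds one in polynomial time with probability at least $1/2$.

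Perform the following steps for each trial size $p=1,\dots,2N$.

**Step 1. Constructing a network.** The nodes are the residues modulo $m$. A point $z\in Z$ is beyond a cyclic interval of sides $u+1,\dots,v$. Give it an arc $u\to v$ with flow $y_z\in[0,p]$. If the interval is empty or contains all the sides, use a loop. For each side $j$ add an arc $j\to j-1$ with flow $a_j$, where
$$\lfloor p/2\rfloor+1\le a_j\le p\ \text{ if }\epsilon_j=1,\qquad 0\le a_j\le\lceil p/2\rceil-1\ \text{ if }\epsilon_j=-1.$$

**Step 2. Prescribing $k+2$ sums.** Try every admissible value of $a_1$ and all integers $p_1,\dots,p_k\in(p/2,p]$. Look for an integer circulation with this value of $a_1$ such that:

- the sum of all $y_z$ is $p$;
- the sum over the points beyond side $1$ is $a_1$;
- the sum over the points satisfying the $i$th exception is $p_i$.

Treat these sums as digits in base $p|Z|+1$. They then become a single equation on the total weight of the circulation, with nonnegative integer arc weights of size $N^{O(k+1)}$.

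**Step 3. Passing to a matching.** Subtract the lower bounds and split all arcs into arcs of unit capacity. Each node $u$ now has a prescribed net inflow $\gamma_u$.

Form a bipartite graph with one vertex for each unit arc and $\gamma_u+\operatorname{outdeg}(u)$ copies of each node $u$. Discard the trial if this number is negative. Join each arc to the copies of its head by edges of the arc's weight, and to the copies of its tail by edges of weight $0$. Replace each edge of weight $w$ by a path of $2w+1$ edges, and colour $w$ of its odd-numbered edges red. Apply the exact matching algorithm with the prescribed total weight.

Return the smallest multiset $(y_z)$ found. If none is found, return the committee from Proposition 2.1.

**Theorem 4.1.** *For a polygonal system with $k$ exceptions that has a committee, the algorithm runs in time $L^{O(k+1)}$ and returns a committee. With probability at least $1/2$, this committee is minimal.*

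**Proof.** Let $a_j'$ be the sum of $y_z$ over the points beyond side $j$. Conservation at node $j$ says that $a_{j+1}-a_j=a_{j+1}'-a_j'$. Together with $a_1=a_1'$, this gives $a_j=a_j'$ for all $j$. So the circulations sought in Step 2 correspond exactly to the committees of size $p$ with members in $Z$.

In Step 3, a unit arc carries flow when it is matched to its head. The copies of $u$ are all matched precisely when the net inflow at $u$ is $\gamma_u$. The subdivision turns weight into the number of red edges.

There are $N^{O(k+1)}$ trials, each of size $N^{O(k+1)}$. Success in one feasible trial with $p=q$ is enough. ∎

The reduction is deterministic, so any deterministic polynomial algorithm for bipartite exact matching may be substituted in Step 3.

## 5. SYSTEMS THAT ENCODE SUMS OF VECTORS

One construction shows that both preceding theorems have the right order in $k$. Fix $d\ge1$ and vectors $v_1,\dots,v_n,t\in\mathbb Z^d$ with even nonnegative coordinates.

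### Construction

Draw the unknown vector $(a,b)$ as the line $y=ax+b$. A *positive* point $(x,y)$ stands for the inequality $ax+b>y$, and a *negative* point stands for $ax+b<y$.

The nonexceptional points lie on the parabolas $y=1+\varepsilon x^2$ and $y=-\varepsilon x^2$. The region between them is called the *strip*. These points form the following objects.

- A *peak* is a positive point on the upper parabola.
- A *valley* is a negative point on the lower parabola.
- A *gate* is a positive point on the lower parabola together with the negative point directly above it on the upper one. Every committee has a member passing through a given gate, since two majorities intersect.
- A *bead* is a row of $g$ equally spaced gates, where $g$ is fixed below.

Put $T=8(d+1)$. Beads have classes and *prices*. For $1\le j\le d$, a *left* bead of class $j$ has price $2j+1$, and a *right* bead of class $j$ has price $T-2j-1$. A *marker* is a left bead of class $d+1$ and has price $T$.

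The *block* of $v_i$ consists of a marker, left beads $B_1,\dots,B_l$, and a second marker. Exactly $v_{ij}$ of the beads $B_a$ have class $j$. Let $\sigma_a$ be the total price of $B_1,\dots,B_a$; the number $\sigma_l$ is even. Insert peaks so that

- $T/4+\lfloor\sigma_{a-1}/2\rfloor$ peaks lie between the first marker and $B_a$;
- $T/2+\sigma_l/2$ peaks lie between the two markers.

Then consecutive beads are separated by at least one peak, and each marker is separated from the other beads by at least $T/4$ peaks.

The *left region* contains the $n$ blocks. The *right region* contains $t_j$ right beads of class $j$ for each $j$. Let $P$ be the total price of all beads. A *separator* is a row of $P+d^2+3$ peaks. Place separators before, between and after the blocks, and likewise for the right beads. Within each region, put one valley between any two consecutive peaks. If a bead lies between these peaks, put the valley before a left bead and after a right bead.

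The exceptional points lie between the regions, and each has an *index* in $\{0,\dots,d\}$. The positive ones form $4(d+1)$ *groups*, whose indices from left to right are
$$\{0\},\ \{0,1\},\ \{1,2\},\ \dots,\ \{d-1,d\},\ \underbrace{\{d\},\dots,\{d\}}_{3(d+1)}.$$
Before each group put a negative point with the index of the group's first point. After the last group put a negative point of index $d$. Thus $k=9d+9$.

Peaks, valleys, groups and negative exceptional points are called *extrema*. Their signs alternate, and the first and last are peaks, so their number $r$ is odd. Set
$$\bar q=r+P,\qquad g=\bar q+2d^2+1,\qquad\lambda=3(g+1).$$

It remains to fix coordinates. In a bead of class $j$, the gate spacing is $\lambda^{2j-1}$ on the left and $\lambda^{2(d-j)+1}$ on the right. All other consecutive abscissae within a region differ by $\lambda^{2d+2}$. Let $W\ge4$ be an integer exceeding the widths of both regions, and put
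$$\Omega=4W\lambda^{2d},\quad \varepsilon=\frac1{W(\Omega+W)^2},\quad Y_i=\frac{\Omega}{\lambda^{2i}+\lambda^{2(d-i)}},\quad X_i=\lambda^{2i}Y_i.$$
Then $Y_i\ge2W$ and $X_{i+1}>X_i+1$. Place the regions in $[-W,0]$ and $[\Omega,\Omega+W]$. Give the exceptional points of index $i$ distinct abscissae in $[X_i,X_i+1]$, and the ordinate $Y_i$ or $-Y_i$ according to their sign.

On the whole range, $\varepsilon x^2\le1/W$. The lines that pass below all points on the upper parabola and above all points on the lower one form a convex polygon in the $(a,b)$-plane. The tangent to a parabola at any one of these points satisfies all the other conditions strictly, so each point contributes a side. Hence the system is polygonal with $k$ exceptions.

Any two of its inequalities are consistent, so the proof of Proposition 2.1 gives a committee. The construction takes time polynomial in the unary length of $v_1,\dots,v_n,t$.

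### Poles and prices

The *pole* of a point of an extremum is the vertical segment joining it to the $x$-axis. A pole in a two-point group has price $1$, and every other pole has price $2$.

For a line $\ell$, let $p(\ell)$ be the total price of the poles it crosses. Define $\delta(\ell)\in\mathbb Z^d$ as follows: $\delta_j(\ell)$ is the indicator of crossing the first pole of the group $\{j-1,j\}$, minus the indicator of crossing the second.

An index $i$ *belongs* to a left bead of class $j$ if $i<j$, and to a right bead of class $j$ if $i\ge j$. A direct count gives the first of two facts.

**(A)** The positive exceptional poles whose indices belong to a bead have total price equal to the price of the bead. The negative ones have total price greater by at least $1$.

The horizontal distance to a pole of index $i$ is within a factor $2$ of $\lambda^{2i}Y_i$ from the left region, and of $\lambda^{2(d-i)}Y_i$ from the right region. A line through two gates has absolute slope at most $2$ divided by their distance. Since $2+4Y_i/\lambda<Y_i$, we obtain the second fact.

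**(B)** A line through two gates of a bead has height in $(-Y_i,Y_i)$ at all poles whose index $i$ belongs to the bead. For a line through gates of two different left beads, this holds for every index.

The *standard line* of a left bead rises from height $0$ to height $1$ over the interval extending one spacing beyond its outer gates. The standard line of a right bead falls in the same way. At a pole whose index $i$ does not belong to the bead, its height is at least $\lambda Y_i/(2(g+1))>Y_i$. By (A) and (B), its price equals the price of the bead. Its vector $\delta$, denoted by $\delta(B)$ for the bead $B$, is the unit vector $e_j$ for a left bead of class $j\le d$, is $-e_j$ for a right bead of class $j$, and is $0$ for a marker.

The *long line* of a block rises from $0$ to $1$ over the interval extending one unit beyond the block's outer gates. It crosses the poles of the block's peaks and all positive exceptional poles. It therefore has $\delta=0$ and price $2T+\sigma_l$, which is the total price of the block's beads.

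All these lines have absolute slope greater than $1/W$. So they meet no gate and no nonexceptional pole outside their defining intervals.

**Proposition 5.1.** *For $I\subseteq\{1,\dots,n\}$ put $u=\sum_{i\in I}v_i-t$. There is a multiset $K(I)$ of $\bar q$ lines whose margins at the two points of the group $\{j-1,j\}$ are $1-u_j$ and $1+u_j$, for each $j$. All its other margins equal $1$.*

**Proof.** Take the standard lines of the right beads and of all beads in the blocks $i\in I$. Take the long lines of the other blocks. Call these lines *special*. Their prices sum to $P$, and their vectors $\delta$ sum to $u$.

For an extremum $e$, let $H_e$ be $1$ plus the total price paid by special lines at its poles. This number is odd, because $u$ has even coordinates. It equals $1$ at valleys and at the peaks of separators.

Between consecutive extrema $e,e'$, arrange for exactly $(H_e+H_{e'})/2$ lines to cross the axis. They must all rise if $e$ is negative and all fall otherwise. At most one special line crosses the axis there, and it has the required direction. Supply the rest by lines so steep that they meet no pole or gate. Where there is a left bead, place exactly one crossing before its gates. Add one more steep rising line before the first peak. The number of lines is $\sum_eH_e=r+P$.

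Let $F(x)$ be the number of lines above $(x,0)$ minus the number below. We have $F(+\infty)=-F(-\infty)$ and $F(+\infty)-F(-\infty)=2$, so $F(-\infty)=-1$. Thus $F=H_e$ at positive extrema and $F=-H_e$ at negative ones. The margin at the tip of a pole is $H_e$ minus twice the number of lines crossing that pole. This gives the stated values at the extrema.

At every gate $F=1$, and exactly one line passes through the gate, at a height in $(0,1)$. Both margins of the gate are therefore $1$. ∎

**Proposition 5.2.** *Let $K$ be a committee with $|K|\le\bar q+2d^2$. Then there are a set $S\subseteq\{1,\dots,n\}$ and vectors $0\le u_i\le v_i$, with $u_i\in\{0,v_i\}$ for $i\notin S$, such that*
$$|K|\ge\bar q+(2d+2)|S|+\Big\|\sum_iu_i-t\Big\|_1. \tag{7}$$

**Proof.** Perturb the members so that they avoid both ends of every pole. In each two-point group, retain a pole that is crossed by at least as many members as the other. This leaves $r$ points with alternating signs.

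Move these points temporarily to the feet of their poles. A line changes side of the axis at most once and $r$ is odd, so the line's votes $\pm1$ on the moved points sum to $\pm1$. Moving the points back lowers this sum by $2$ for each pole the line crosses. Summing over the committee, and using $2\max(a,b)=a+b+|a-b|$, gives
$$|K|\ge r+\sum_{\ell\in K}p(\ell)+\Big\|\sum_{\ell\in K}\delta(\ell)\Big\|_1. \tag{8}$$
In particular, $p(\ell)\le P+2d^2$ for every member.

No member stays in the strip at all abscissae of a separator. To see this, pair each peak of the separator, except the last, with the next valley. The member has constant sign on all but at most one of these pairs. If it stayed in the strip, it would cross a pole of each such pair, and its price would be at least $2(P+d^2+1)$.

Let $\ell\in K$ pass through a gate. The abscissae at which $\ell$ is on or above the upper parabola form an interval, and so do those at which it is on or below the lower one. Neither interval contains the gate. Hence $\ell$ leaves the strip upwards in one of the two nearest separators and downwards in the other. Its absolute slope thus exceeds $1/W$. Since abscissae in the regions are at least $1$ apart, it follows that:

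- $\ell$ meets no gate outside these two separators;
- $\ell$ has constant sign at the exceptional poles;
- $\ell$ crosses the pole of every peak lying between two gates through which it passes.

Now assign the beads to members. If some member passes through gates of both markers of a block, call the block *covered* and assign all its beads to one such member. Assign each remaining bead to a member passing through two of its gates; one exists because $g>|K|$. Let $E(\ell)$ be $p(\ell)$ minus the total price of the beads assigned to $\ell$. There are four cases.

1. *No bead is assigned to $\ell$.* Then $E(\ell)\ge\|\delta(\ell)\|_1$.

2. *Exactly one bead $B$ is assigned.* Then $E(\ell)\ge\|\delta(\ell)-\delta(B)\|_1$. Indeed, if $\ell$ is positive at the exceptional poles, then by (B) it crosses every pole crossed by the standard line, and each further pole costs at least $1$. If it is negative there, then $\delta(\ell)=0$, and $E(\ell)\ge1$ by (A) and (B).

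3. *A covered block is assigned.* By (B), $\ell$ crosses all exceptional poles of one sign. So $\delta(\ell)=0$ and $p(\ell)\ge T+(T+\sigma_l)$, which gives $E(\ell)\ge0$.

4. *At least two beads of an uncovered block are assigned.* Again $\delta(\ell)=0$, and the exceptional poles cost at least $T$. Let $B_a$ and $B_b$ be the first and last assigned beads other than markers. The peaks between them cost at least
$$\sigma_{b-1}-\sigma_{a-1}-1\ge(\sigma_b-\sigma_{a-1})-(2d+2).$$
At most one marker is assigned. If one is, it adds $T$ to the assigned price, and the further peaks crossed add at least $T/2$ to $p(\ell)$. In either event $E(\ell)\ge T/2-(2d+2)=2d+2$.

Let $S$ be the set of blocks in which case 4 occurs. Let $u_i$ be the sum of $\delta(B)$ over the beads of block $i$ that fall under case 2. For $i\notin S$ this sum is $0$ or $v_i$. All right beads fall under case 2, and together they contribute $-t$. Substituting $\sum p(\ell)=P+\sum E(\ell)$ into (8) and applying the triangle inequality gives (7). ∎

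### Sharpness of the estimates

**Theorem 5.1.** *For every $d\ge1$ there is a polygonal system with $k=9d+9$ exceptions that has a committee and satisfies*
$$q-q^*\ge2d^2=\tfrac2{81}(k-9)^2.$$

**Proof.** Take $n=d$, $v_i=4d\,e_i$ and $t=(2d,\dots,2d)$. By Proposition 5.1, the multisets $K(\varnothing)$ and $K(\{1,\dots,d\})$ together have $2\bar q$ members and all margins equal to $2$. Hence $q^*\le\bar q$.

Suppose that $q<\bar q+2d^2$, and apply Proposition 5.2. Each $i\in S$ contributes $2d+2$ to the right side of (7). Each $i\notin S$ contributes $2d$ through the $i$th coordinate. So $q\ge\bar q+2d^2$, a contradiction. ∎

The Exponential Time Hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\eta\nu})$. Its randomized version asserts the same for bounded-error algorithms.

**Theorem 5.2.** *Deciding whether a polygonal system with $k$ specified exceptions has a committee of at most a given size is W[1]-hard with respect to $k$. Under ETH, it has no algorithm with running time $\Phi(k)L^{o(k)}$ for any function $\Phi$. Under randomized ETH, the same holds for bounded-error algorithms.*

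**Proof.** By Propositions 5.1 and 5.2, $q\le\bar q$ if and only if some subfamily of $v_1,\dots,v_n$ sums to $t$. The latter problem is W[1]-hard with respect to $d$, even when all numbers are given in unary [12]. Doubling makes the coordinates even, and $k=9d+9$. This proves the first claim.

By the sparsification lemma [13], it suffices for the other claims to consider formulas with $\nu$ variables and $O(\nu)$ clauses. The standard reduction to Subset Sum produces $O(\nu)$ numbers with $O(\nu)$ decimal digits, and no carries occur when they are added. Cut the digits into $d$ nearly equal groups. This gives an equivalent instance in $\mathbb Z^d$ with coordinates $2^{O(\nu/d)}$.

For fixed $d$, our construction then has length $L=2^{O(\nu/d)}\nu^{O(1)}$. Taking $d$ to be a sufficiently large constant, an algorithm with running time $\Phi(k)L^{o(k)}$ would solve 3-SAT in time $O(2^{\eta\nu})$ for any prescribed $\eta>0$. ∎

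## 6. CONCLUSIONS

Among polygonal systems that have a committee and at most $k$ exceptions, the largest value of $q-q^*$ grows as $\Theta(k^2)$. One linear program therefore determines $q$ up to an error that does not depend on the number of sides. The exact problem is solvable in randomized time $L^{O(k+1)}$, and under randomized ETH a linear exponent is necessary.

The constants in Theorems 3.1 and 5.1 have not been optimized. The halving procedure rests on a topological existence theorem, and we have not shown that a committee of size $q^*+O((k+1)^2)$ can be constructed in time polynomial in both $L$ and $k$.

## APPENDIX: PROOF OF LEMMA 3.1

We use the Hobby–Rice theorem [10]: for any $l$ integrable functions on an interval, there is a step function with values $\pm1$ and at most $l$ sign changes that is orthogonal to all of them. Sign changes of $\chi$ will be called *cuts*.

**One circle.** Suppose that $\Gamma$ is connected, and put $D=\lfloor\nu/2\rfloor$. Apply the theorem to $w_1,\dots,w_\nu$ and to the $2D+1$ functions $(U\circ\varphi)\varphi'$, where $U$ runs through a basis of the trigonometric polynomials of degree at most $D$ on the target circle. The resulting $\chi$ has at most $\nu+2D+2\le2\nu+2$ cuts on $\Gamma$. By a change of variables, $\Delta$ is orthogonal to all these polynomials.

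The values of $\Delta$ have the parity of $\deg\varphi$, so they are even. Each cut contributes a jump $\pm2$ to $\Delta$ at its image, and there are no other jumps. The total variation of $\Delta$ is thus at most $2(\nu+2D+2)$.

Suppose that $\Delta\ne0$. Then $\Delta$ changes sign at least $2D+2$ times around the circle, zero values being ignored. Otherwise a trigonometric polynomial of degree at most $D$ with the same sign changes would have nonzero inner product with $\Delta$; this is the usual Sturm–Hurwitz argument. Each sign change requires variation at least $4$. Therefore
$$4(2D+2)\le2(\nu+2D+2),$$
that is, $2D+2\le\nu$, which is false.

Hence $\Delta=0$. Since its jumps cancel, *the cuts can be divided into pairs with equal images*.

**Joining the circles by a tree.** In the general case we construct a tree whose vertices are the components of $\Gamma$, with two properties:

- adjacent components have intersecting images;
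- any two components with intersecting images are at distance at most $6$.

If some component has nonzero degree, its image is the whole circle. Take the star centred at this component.

Otherwise, lift $\varphi$ on each component to a real-valued map. The images are closed intervals. Translate the connected parts of their union, together with the corresponding maps, so that these parts meet end to end. It is enough to prove (4) for this new map: the signed count then vanishes on each part separately, and so does its projection to the original circle. Regard the new image as an arc of a longer circle.

Choose a cover $I_1,\dots,I_l$ of this arc by the least possible number of component images, listed from left to right. Join the corresponding components in a path. Attach every other component to a component of the path whose image it meets. If a component image meets both $I_a$ and $I_b$, then $|a-b|\le2$, since otherwise it could replace at least two members of the cover. So all components whose images contain a given point of $I_a$ lie within distance $3$ of the $a$th component of the path. The tree has both properties.

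**Splicing.** For each edge of the tree, splice the two circles at points with the same image, respecting orientations. Before doing so, insert short intervals on which $\varphi$ is constant and all $w_i$ vanish, and choose distinct splice points inside these intervals. The result is a single circle on which $\varphi$ has even degree.

The first part of the proof gives $\chi$ with at most $\nu+1$ pairs of cuts, the two cuts of each pair having the same image. A cut at a splice point can be moved slightly without changing its image, the integrals or $\Delta$.

An edge of the tree divides the spliced circle into two arcs, corresponding to the two subtrees. If each arc contains an even number of cuts, undoing this splice creates no new cut. Otherwise it creates two, and the edge lies on the tree path between the two cuts of some pair. There are at most $6(\nu+1)$ such edges.

After all splices are undone, $\chi$ therefore has at most $2(\nu+1)+12(\nu+1)=14(\nu+1)$ cuts. Deleting the inserted intervals does not increase this number and preserves both the integrals and (4). ∎
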